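# Sample Sizes for Estimating Rényi Entropy Functionals of Linear Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean size of a join of random tables is proportional to a coincidence probability that generalizes the discrete Rényi entropy functionals. We determine how many independent records from each table are needed to estimate it. The query is fixed and linear (any two tables share at most one attribute), and each distribution is bounded by a constant multiple of the uniform one. For arbitrary sample sizes and arbitrary domain sizes of at least four, we give an explicit necessary and sufficient condition for uniformly consistent estimation of the normalized coincidence probability. A second explicit quantity gives sample sizes that suffice in polynomial time. Up to a factor polynomial in $D$, these sizes are also necessary for all $U$-statistics of order $D$. The usual estimator, which counts coincident records, needs polynomially more records than necessary already for some triangles and chains.

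## 1 Introduction

Consider $m\ge2$ tables of a random database. A join of these tables is described by a connected bipartite graph $G$, the *query*. Its vertices are the tables $e$ and $d$ attributes $v$, and we write $v\sim e$ if table $e$ has attribute $v$. Each attribute occurs in at least two tables and takes values in $[K_v]:=\{1,\dots,K_v\}$, $K_v\ge4$. A record $x_e=(x_v)_{v\sim e}$ of table $e$ has an unknown distribution $p_e$ on a set of $K_e:=\prod_{v\sim e}K_v$ cells. Independent records, one from each table, agree on all common attributes with the *coincidence probability*
$$q:=\sum_x\prod_e p_e(x_e).$$
The mean size of the join is $q$ times the product of the table sizes.

With a single attribute, $r_1$ tables with distribution $p_X$ and $r_2$ tables with distribution $p_Y$, this is the Rényi entropy functional $\sum_k p_X(k)^{r_1}p_Y(k)^{r_2}$. Källberg et al. (2011) estimate it by a generalized $U$-statistic that counts coincident records, and propose the estimator for choosing the order of joins. We ask how many records are needed when the tables are joined on several attributes, and whether counting coincidences is the best use of them. The data are mutually independent i.i.d. samples, of size $n_e$ from $p_e$.

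For one attribute the answer is known. The Rényi entropy of integer order $r\ge2$ requires of order $K^{1-1/r}$ observations, and the count attains this (Acharya et al., 2017; see also Skórski, 2026). For general joins, the count is the classical sampling estimator (Haas et al., 1996). Alon et al. (2002) and Liu and Wang (2020) prove worst-case lower bounds in terms of the sizes of the tables and of the join. The algorithms for cyclic joins in Assadi et al. (2018), Kim et al. (2023) and Heddes et al. (2026) use adaptive look-ups or sketches of whole tables. To our knowledge, the optimal sizes of independent samples have not been determined for joins on several attributes.

We determine them, up to constant factors, under two assumptions.

- The query is *linear*: any two tables share at most one attribute. Attributes occurring in exactly the same tables can be merged, so this includes every join in which each attribute is shared by two tables.
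- The skew is bounded: $p_e\le M/K_e$ for a fixed $M>1$.

The domain sizes and the sample sizes may all be of different orders.

Our estimators use the weak regularity method of Frieze and Kannan (1999), whose link with linear hypergraphs is studied by Kohayakawa et al. (2010). Two phenomena met below are known for a single planted matrix or tensor. One is the threshold $\sqrt{K_1K_2}$ (Florescu and Perkins, 2016), and the other is the gap between $K$ and $K^{3/2}$ observations (Barak and Moitra, 2016). Random parity equations are a standard source of lower bounds (e.g., Schoenebeck, 2008). The new points are a rule that removes one edge of the query at a time, and the proof that estimation is impossible whenever this rule gets stuck.

We need some notation. The sign $\int$ denotes averaging with respect to the uniform distribution. We estimate the ratio of $q$ to its value for uniform tables,
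$$t:=q\prod_vK_v^{\deg v-1}=\int\prod_eK_ep_e\in[0,M^m],$$
with minimax risk
$$R:=\inf_{\hat t}\ \sup_{p_e\le M/K_e}\mathrm E|\hat t-t|.$$
For a subgraph $F$ of $G$, let $|F|$ be the number of its tables, and put
$$N_F:=\prod_{e\in F}n_e\prod_{v\in F}K_v^{1-\deg_Fv}.\tag{1}$$
For uniform tables, this is the mean size of the join of the samples along $F$.

A *subquery* is a connected subgraph $H$ of $G$ that has at least one table and in which every attribute has degree at least two. A single table is a subquery.

A *block* of $H$ is a subtree $T$ that contains, with each of its attributes, all edges of $H$ at that attribute. Subtrees always have at least one table. The remaining edges of $H$ at the tables of $T$ are its *boundary edges*. The size of an edge is the size $K_v$ of its attribute. Let $k_1\ge\dots\ge k_b$ be the sizes of the boundary edges, and set $k_2:=1$ if $b\le1$. A block is *admissible* if each of its attributes has size at least $k_2$.

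Section 2 states the results, Section 3 evaluates them for several joins, and Section 4 gives the proofs.

## 2 Main Results

### 2.1 Arbitrary Estimators

Define the cost of a block and the index of the design by
$$c(T):=\begin{cases}1,&b=0,\\ k_1,&b=1,\\ \sqrt{k_1k_2},&b\ge2,\end{cases}\qquad\quad \Lambda:=\min_H\max_T\Big(\frac{N_T}{c(T)}\Big)^{1/|T|}.$$
Here $H$ runs over the subqueries of $G$, and $T$ over the admissible blocks of $H$.

**Theorem 1.** *Let $G$ be linear and $M>1$.*

*(i) For every $\delta>0$ there is $\Lambda_0=\Lambda_0(G,M,\delta)$ such that $R\le\delta$ whenever $\Lambda\ge\Lambda_0$.*

*(ii) $R\ge c_0(1+\Lambda)^{-m}$, where $c_0=c_0(G,M)>0$.*

*Hence, along any sequence of domain sizes and sample sizes, $R\to0$ if and only if $\Lambda\to\infty$.*

The index is homogeneous of degree one in the sample sizes. If all $n_e=n$, then $\Lambda=n/n_{\rm opt}$, where
$$n_{\rm opt}:=\max_H\min_T\Big(c(T)\prod_{v\in T}K_v^{\deg_Tv-1}\Big)^{1/|T|}.\tag{2}$$
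So for every sufficiently small fixed accuracy, the least sufficient sample size is of order $n_{\rm opt}$.

**Remark.** The cost has the following meaning. Joining a block with an independent copy of itself along its largest boundary edge gives about $N_T^2/k_1$ records. When this is much larger than $k_2$, we can learn a partition of another boundary attribute into boundedly many classes. The corresponding edge can then be removed from the query.

### 2.2 Polynomial-time Estimators and $U$-statistics

The estimator in Theorem 1 uses an exhaustive search. Let
$$c^*(T):=c(T)\ \text{ if } b\le2,\qquad c^*(T):=\sqrt{k_1k_2\cdots k_b}\ \text{ if } b\ge3.$$
Define $\Lambda^*$ and $n_{\rm pol}$ as $\Lambda$ and $n_{\rm opt}$, with $c^*$ in place of $c$ and with $T$ running over all blocks of $H$.

An estimator has *order $D$* if it is a sum of functions, each depending on at most $D$ of the sampled records. This includes all generalized $U$-statistics of total order at most $D$, with arbitrary kernels. Let $R_D$ be the minimax risk over such estimators.

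**Theorem 2.** *Let $G$ be linear and $M>1$.*

*(i) For every $\delta>0$ there are $\Lambda_0=\Lambda_0(G,M,\delta)$ and a randomized estimator whose maximal risk is at most $\delta$ whenever $\Lambda^*\ge\Lambda_0$. For fixed $G,M,\delta$, its running time is polynomial in $\sum n_e+\sum K_v$.*

*(ii) For all $D\ge1$, $R_D\ge c_0(1+D^d\Lambda^*)^{-m}$, where $c_0=c_0(G,M)>0$.*

**Remark.** Bounds of type (ii) are commonly taken as evidence of computational hardness (Kunisky et al., 2019). We do not prove a lower bound for all polynomial-time estimators, and the estimator in (i) is not claimed to have bounded order. In both theorems, our $\Lambda_0$ grows very fast as $\delta\to0$, and we make no claim about the optimal dependence on $\delta$.

## 3 Applications and Examples

In Sections 3.1 and 3.2, all $n_e=n$. The coincidence count is consistent if $N_H\to\infty$ for every subquery $H$, by the usual variance formula for $U$-statistics. For uniform tables, it vanishes with probability at least $1-N_H$. It therefore needs a sample size of order
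$$n_{\rm count}:=\max_H\prod_{v\in H}K_v^{(\deg_Hv-1)/|H|}.$$

### 3.1 Joins with Equal Domains

Let $r$ be the largest integer for which some subquery has at least $r$ edges at each of its tables.

**Corollary.** *Let $G$ be linear and all $K_v=K$. If $G$ is a tree, then $n_{\rm opt}=n_{\rm pol}=n_{\rm count}=K^{1-1/m}$. Otherwise, $n_{\rm opt}=K$ and $n_{\rm pol}=K^{r/2}$.*

**Example 1.** The three sample sizes can differ in each possible way.

| Query | $n_{\rm opt}$ | $n_{\rm pol}$ | $n_{\rm count}$ |
|---|---|---|---|
| One table for each pair of $d\ge4$ attributes | $K$ | $K$ | $K^{2-2/(d-1)}$ |
| One attribute for each pair of $m\ge4$ tables | $K$ | $K^{(m-1)/2}$ | $K^{(m-1)/2}$ |
| One table for each line of the Fano plane | $K$ | $K^{3/2}$ | $K^2$ |

### 3.2 Chains and Cycles

If $G$ is a path or a cycle, every block has $b\le2$. Hence $\Lambda^*\ge\Lambda$, and the optimal sample size is attained in polynomial time.

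**Example 2.** For the triangle $q=\sum p_1(x,y)p_2(y,z)p_3(z,x)$ with domain sizes $K_1\ge K_2\ge K_3$,
$$n_{\rm opt}=\max\{K_1^{1/2},(K_1K_2)^{1/3},(K_2K_3)^{1/2}\},\qquad n_{\rm count}=\max\{K_1^{1/2},(K_1K_2K_3)^{1/3}\}.$$
For the sizes $K^2,K,K$, these are $K$ and $K^{4/3}$.

**Example 3.** For a chain of five tables with successive domain sizes $K^2,K,K,K^2$, we get $n_{\rm opt}=K$ and $n_{\rm count}=K^{6/5}$.

### 3.3 Entropy of a Join

Suppose also that $p_e\ge1/(MK_e)$. Then $M^{-m}\le t\le M^m$, and the distributions used in our lower bounds satisfy this restriction. Theorem 1 and Theorem 2(i) therefore hold on this class for the entropy $-\log q$. Equivalently, they hold for the relative error in the mean size of the join.

## 4 Proofs

Below, $C$ denotes constants depending only on $G$. Degrees, $\sim$ and $K_e$ refer to the graph under consideration.

### 4.1 Upper Bounds

For a subgraph $H$ and functions $0\le f_e(x_e)\le1$, put $t_H(f):=\int\prod_{e\in H}f_e$. In this subsection, a sample of size $n_e$ from $f_e$ has independent Poisson numbers of records in the cells, with means $n_ef_e(x_e)/K_e$. Such a sample can be split into independent samples. Discarding the records outside a set multiplies $f_e$ by its indicator, and forgetting a coordinate averages $f_e$ over it.

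We use the cut norm
$$\|V\|:=\sup_{|g_i|\le1}\Big|\int V(z_1,\dots,z_r)\prod_ig_i(z_i)\Big|.$$
Averaging $E_{\mathcal P}$ over the classes of a partition $\mathcal P$ of one coordinate does not increase it.

For a block $T$, give each boundary edge its own variable $z_i\in[k_i]$, even when two such edges lead to the same attribute. Let $W(z)$ be the average of $\prod_{e\in T}f_e$ over the attributes of $T$.

Deleting an attribute $v$ of degree $j$ from a block $S$ leaves blocks $S_1,\dots,S_j$, and
$$N_S=N_{S_1}\theta,\qquad\theta:=\prod_{l\ge2}\frac{N_{S_l}}{K_v}.\tag{3}$$

**Lemma 1.** *Let $H$ be a subquery and $\lambda\ge2$. Below, "large" depends only on $G$ and $\lambda$.*

*(a) If $\Lambda$ is large, there is a block $T$ with a root table $e_1$, carrying a largest boundary edge if $b\ge1$, such that every subtree $F\subseteq T$ has $N_F\ge\lambda c(T)$ if $e_1\in F$, and $N_F\ge\lambda k_2$ otherwise.*

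*(b) If $\Lambda^*$ is large, there is a block $T$ with a root table $e_1$, carrying all boundary edges, such that every subtree $F\subseteq T$ has $N_F\ge\lambda c^*(T)$ if $e_1\in F$, and $N_F\ge\lambda$ otherwise.*

*Proof:* (a) Put $A_s:=\lambda^{L^s}$, with $L=L(G)$ large. If $\Lambda\ge A_m$, some admissible block has $N_T\ge A_{|T|}c(T)$. Choose one with the least number $s$ of tables.

Write $a\lesssim a'$ for $a\le A_{s-1}^Ca'$, with $C$ independent of $L$. Then $N_S\lesssim c(S)$ for all admissible blocks with fewer tables. Also, $N_F\gtrsim A_sa$ implies $N_F\ge\lambda a$ when $L\ge C+1$.

If $b\ge1$, fix a boundary edge of $T$ of size $k_1$, the root edge, and let $e_1$ be its table. If $b=0$, there is no root edge and $e_1$ is any table. Call a block $S\subseteq T$ *rooted* if the root edge is one of its boundary edges. Call it *regular* if none of its other boundary edges is larger than an attribute of $S$. Regular blocks are admissible, and $T$ is regular. We claim that for regular $S$ and subtrees $F\subseteq S$,
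$$N_F\gtrsim\begin{cases}N_S,&\text{if $S$ is not rooted or }e_1\in F,\\ \min(N_S,N_S^2/k_1),&\text{otherwise.}\end{cases}\tag{4}$$

This is trivial for one table. Otherwise delete a smallest attribute $v$ of $S$. The blocks $S_l$ are regular. Let $S_1$ be the rooted one, or any one meeting $F$ if $S$ is not rooted. For $l\ge2$ we have $N_{S_l}\lesssim c(S_l)\le K_v$, so every factor of $\theta$ in (3) is $\lesssim1$.

If $F$ meets $S_1$, induction applied to $S_2,\dots,S_j$ gives $N_F\gtrsim N_{F\cap S_1}\theta$. If it does not, the same argument gives $N_F\gtrsim K_v\theta$. In the latter case $S_1$ is rooted and $c(S_1)\le\max(K_v,\sqrt{k_1K_v})$, whence
$$K_v\gtrsim\min(N_{S_1},N_{S_1}^2/k_1).$$
Now (4) follows from induction for $S_1$ and $\theta\gtrsim\theta^2$. Taking $S=T$ proves (a), since $c(T)\ge k_2$ and, for $b\ge1$, $c(T)^2\ge k_1k_2$.

(b) Choose $T$ in the same way among all blocks, using $c^*$. For a block $S$, let $\rho(S)$ be $N_S$ divided by the square root of the product of its boundary sizes. A block with fewer tables than $T$ has $\rho\lesssim1$ if it has at least two boundary edges. It has $\rho\lesssim\sqrt{K_v}$ if its only boundary edge leads to $v$.

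Suppose two different tables of $T$ carry boundary edges. Deleting an attribute $v$ between them gives
$$\rho(T)=K_v^{1-j/2}\prod_l\rho(T_l)\lesssim1,$$
which contradicts $\rho(T)\ge A_s$. So one table $e_1$ carries all boundary edges.

Let a subtree $F$ of a block $S\subseteq T$ contain all tables carrying boundary edges of $S$. Then $N_S/N_F$ is a product of factors $N_B/K_v$, where $B$ is a smaller block whose only boundary edge leads to $v$. Hence $N_F\gtrsim N_S$. This settles the cases $e_1\in F$ and $b=0$.

In the remaining case, let $v$ be the attribute nearest to $e_1$ among those adjacent in $T$ to the tables of $F$. Delete it, with $e_1\in T_1$. The preceding observation, applied to $T_2,\dots,T_j$, gives $N_F\gtrsim K_v\theta$. Finally,
$$A_s\le\rho(T)=\rho(T_1)\sqrt{K_v}\,\theta\lesssim K_v\theta.\qquad\square$$

**Lemma 2.** *Fix a tree $T$ of tables and attributes. Let its tables have $r$ further* free *coordinates in all, each belonging to one table and taking at most $k$ values. Let $V(z)$ be the average of $\prod f_e$ over the attributes. Let $X(S)$ count the tuples in the join of the samples whose free coordinates lie in $S$, and define $\hat V$ by $\int_S\hat V=X(S)/N_T$.*

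*Suppose that $N_F\ge\lambda$ for all subtrees $F$, and $N_F\ge\lambda k$ for those containing a table with a free coordinate. Then $\|\hat V-V\|\to0$ in probability as $\lambda\to\infty$, uniformly in $f$ and in all sizes.*

*Proof:* Let $J$ be the set of tables with free coordinates. For a nonempty set $I$ of tables, let $N_I$ be (1) for the forest formed by these tables and their edges. It is a product over the components. So, for $\lambda\ge1$, we have $N_I\ge\lambda$, and $N_I\ge\lambda k$ if $I$ meets $J$. Since $f_e\le1$, the mean number of ordered pairs of joined tuples that share their records in exactly the tables $I$ is at most $N_T^2/N_I$.

Condition on the samples outside $J$, and let $\tilde V$ be the conditional mean of $\hat V$. The Poisson variance formula gives
$$\mathrm E(\tilde V(z)-V(z))^2\le\sum_{I\cap J=\emptyset}N_I^{-1}.$$
Thus $\mathrm E\int|\tilde V-V|\to0$.

Let $\Delta$ be the conditional mean number of ordered pairs of joined tuples, equal pairs included, that share a record from $J$. By Markov's inequality, $\Delta\le N_T^2/(k\sqrt\lambda)$ with probability tending to one.

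Janson's (1990) inequality says that a sum $X$ of products of independent indicators satisfies
$$P(X<\mathrm EX-a)\le\exp(-a^2/(2\bar\Delta)),$$
where $\bar\Delta$ is the sum of the mixed second moments over ordered pairs of terms with a common factor. It extends to Poisson counts by splitting each cell into many Bernoulli variables. Conditionally, $\bar\Delta\le\Delta$ for every $X(S)$.

Apply it with $a=\tau N_T$, for fixed $\tau>0$, to the at most $2^{rk}$ product sets and to their complements. With probability tending to one, all these sets satisfy $\int_S(\hat V-\tilde V)\ge-\tau$. The total count has conditional variance at most $\Delta$, so also $\int(\hat V-\tilde V)\le\tau$ with probability tending to one. Then $|\int_S(\hat V-\tilde V)|\le2\tau$ for all product sets, and $\|\hat V-\tilde V\|\le2^{r+1}\tau$. $\square$

**Lemma 3.** *Let $0\le V\le1$ and $\|\hat V-V\|\le\tau$. From $\hat V$ one can find a partition $\mathcal P$ of any chosen coordinate, with at most $2^{1/\tau^2}$ classes, such that $\|V-E_{\mathcal P}V\|\le C\tau$. If there are at most two coordinates, this takes polynomial time.*

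*Proof:* This is the argument of Frieze and Kannan (1999). Start with the trivial partition. Find a product $g$ of sign functions maximizing $\int(\hat V-E_{\mathcal P}\hat V)g$. If the value exceeds $3\tau$, refine $\mathcal P$ to $\mathcal P'$ by the sign function of the chosen coordinate, and repeat. At such a step,
$$\int(E_{\mathcal P'}V-E_{\mathcal P}V)g=\int(V-E_{\mathcal P}V)g>\tau.$$
So $\int(E_{\mathcal P}V)^2$ increases by more than $\tau^2$, and there are at most $\tau^{-2}$ steps. At the end, $\|V-E_{\mathcal P}V\|\le5\tau$.

For a matrix, Alon and Naor (2006) find in polynomial time signs attaining an absolute constant fraction of the maximum. Using them changes only the final constant. We stop after $\tau^{-2}$ steps on every input. $\square$

**Lemma 4.** *For every $\delta>0$ there is $\eta=\eta(G,\delta)>0$ with the following property. If $f$ and $f'$ differ only on the tables of a block $T$ of $H$, and $\|W-W'\|\le\eta$, then $|t_H(f)-t_H(f')|\le\delta$.*

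*Proof:* Fix the attributes outside a table $e$. By linearity, each other table then depends on at most one attribute of $e$. Hence changing $f_e$ changes $t_H$ by at most the cut norm of the change.

For each boundary edge $ev$, apply Lemma 3 to $f_e$ and to $f'_e$ in the coordinate $v$. Let $\mathcal Q_v$ be the common refinement of all partitions so obtained for $v$. It has at most $L=2^{2b/\tau^2}$ classes, and refining at most doubles the error in Lemma 3. So averaging the tables over $\mathcal Q_v$ along all boundary edges changes $t_H(f)$ and $t_H(f')$ by at most $C\tau$.

The difference of the averaged functionals is
$$\int(\bar W-\bar W')(x)\prod_{e\notin T}f_e(x_e).$$
Here $\bar W(x)$ is the mean of $W$ over the product of the $b$ classes containing the boundary values of $x$. Outside a set of measure $b\tau$, all these classes have measure at least $\tau/L$, and then $|\bar W-\bar W'|\le(L/\tau)^b\eta$. Choose first $\tau$ and then $\eta$. $\square$

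*Proof of Theorems 1(i) and 2(i):* We show by induction on the number of edges that $t_H(f)$ can be estimated within $\delta$, with probability $1-\delta$, when $\Lambda$ (respectively $\Lambda^*$) is large. Attributes of degree at most one can be forgotten, and $t_H$ is a product over components. So let $H$ be a subquery.

Take the block $T$ from Lemma 1(a), respectively 1(b). If $b=0$, then $T=H$ and Lemma 2 with $r=0$ applies. Let $b\ge1$, and split every sample into three independent parts of equal size. This changes the quantities (1) only by constant factors.

*Learning a partition.* Given $\eta>0$, we use two of the parts to find a partition $\mathcal P$ of the coordinate $z_b$, with at most $L=L(G,\eta)$ classes, such that
$$\|W-E_{\mathcal P}W\|\le\eta\tag{5}$$
with probability tending to one as $\lambda\to\infty$. For $b=1$, apply Lemmas 2 and 3 to $W$.

For $b\ge2$, put $y=z_1$ and $k=k_2$ in case (a). Put $y=(z_1,\dots,z_{b-1})$ and $k=k_b$ in case (b). In both cases $y$ belongs to the root table, and the cost of $T$ is $\sqrt{K_yk}\ge k$, where $K_y$ is the number of values of $y$.

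Connect two copies of $T$ through a new attribute $y$, and leave the other boundary coordinates free. The resulting tree has
$$V(z,z')=\int W(y,z)W(y,z')\,dy.$$
A subtree containing both roots has $N_F\ge\lambda^2k$. For the other subtrees, the conditions of Lemma 2 follow directly from Lemma 1. So Lemmas 2 and 3 make $\|V-E_{\mathcal P}V\|$ arbitrarily small.

Let $g(z)$ be a product of functions bounded by one. Then $g':=g-E_{\mathcal P}g$ is a product function bounded by two. For $|h|\le1$, the Cauchy–Schwarz inequality gives
$$\Big|\int(W-E_{\mathcal P}W)\,h(y)g(z)\Big|^2\le\int V(z,z')g'(z)g'(z')\le2\|V-E_{\mathcal P}V\|.$$
This proves (5).

*Removing an edge.* Let $ev$ be the boundary edge of $z_b$, and let $f'$ be $f$ with $f_e$ replaced by $E_{\mathcal P}f_e$. By Lemma 4, $|t_H(f)-t_H(f')|\le\delta/3$ for a suitable $\eta$.

Choose another table $e'\sim v$. For a class $P\in\mathcal P$ of measure $\pi_P$, put
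$$f_e^P:=\int1_P(x_v)f_e\,dx_v,\qquad f_{e'}^P:=1_P(x_v)f_{e'},$$
and keep the other tables. Then
$$t_H(f')=\sum_{P\in\mathcal P}\pi_P^{-1}\,t_{H-ev}(f^P).$$
The term of $P$ is at most $\pi_P$, so omitting the classes with $\pi_P<\delta/(3L)$ costs at most $\delta/3$. Given $\mathcal P$, the third parts provide samples from each $f^P$. By induction, we estimate each remaining $t_{H-ev}(f^P)$ with error and failure probability at most $(\delta/3L)^2$. This completes the induction.

In case (b), $V$ has at most two coordinates. Also, $\hat V$ is computed by a sum over a bounded number of attributes, and the recursion has bounded size. The running time is therefore polynomial.

Finally, put $f_e=K_ep_e/M$, so that $t=M^mt_G(f)$. A Poisson number, with mean $n_e/2$, of the original records is a sample of size $Mn_e/2$ from $f_e$. The one-table subqueries show that $n_e\ge\max(\Lambda,\Lambda^*)$, so enough records are available with probability tending to one. Truncating the estimator to $[0,M^m]$ gives the bound on the risk. $\square$

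### 4.2 Lower Bounds

Fix a subquery $H$ with at least two tables, and put $K'_v:=\lfloor K_v/4\rfloor\ge K_v/8$. In the next two lemmas, the $n_e$ in (1) are arbitrary positive numbers. Records are declared *active* independently, and the mean number of active records in table $e$ is at most $\epsilon n_e$. For every $v\sim e$, each of them has an independent *index*, uniform on $[K_v']$.

A set $A$ of active records is *balanced at $v$* if, for every index $i$, the number of records of $A$ in table $e$ with index $i$ at $v$ has the same parity for all $e\sim v$.

The sets balanced at given attributes form a vector space over $\mathbb F_2$. Each is therefore a disjoint union of minimal nonempty balanced sets, called *circuits*. If a set is balanced at all attributes of a connected graph, then its numbers of records in the tables of that graph are all odd or all even. We call the set *odd* or *even* accordingly.

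**Lemma 5.** *Suppose $N_T\le c(T)$ for all admissible blocks of $H$, and $\epsilon\le\epsilon_0(G)$. Then, with probability at least $1/2$, no odd set is balanced at all attributes of $H$.*

*Proof:* Reveal the indices one attribute at a time, in nonincreasing order of size. At stage $i$, circuits refer to the first $i$ attributes. *Clusters* are the components of the graph formed by all tables and these attributes. We continue while all clusters are trees.

For an edge $eu$ of a cluster, the *branch* $B$ is the component of $e$ after deleting $u$. Put $Y_B:=N_B^2/K_u$. Give a circuit $A$ the weight $\exp(2(d-i)|A|)$, where $|A|$ is its number of records. We maintain two properties, with $\eta=C^{i+1}\epsilon$.

1. The odd circuits of a cluster $S$ have total weight at most $\eta N_S$.
2. Each branch $B$ has a family $\mathcal E_B$ of even circuits, of total weight at most $\eta Y_B$, all of which meet every table of $B$. An even circuit meeting a table $e$ belongs to some $\mathcal E_B$ with $e\in B$.

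At stage 0 the circuits are single records. By Markov's inequality, the properties fail with probability at most $1/(4d+4)$.

Condition on a stage at which they hold. Let $v$ be the next attribute, with tables $e_1,\dots,e_j$ in clusters $S_1,\dots,S_j$. Each $S_l$ is an admissible block with largest boundary size $K_v$, so $N_{S_l}\le K_v$. A branch $B\ni e_l$ is an admissible block whose two largest boundary sizes are $K_u$ and $K_v$, so $Y_B\le K_v$. Hence the circuits meeting some $e_l$ have total weight
$$w_*\le C\eta K_v.\tag{6}$$

*Absence of cycles.* Given disjoint circuits of the present stage, called *pieces*, form a bipartite multigraph $\Gamma$. Its vertices are the pieces and the indices at $v$ that they use. Its edges are their records in $e_1,\dots,e_j$.

A cycle through $s$ pieces uses two records of each piece and $s$ independent coincidences. The weight of a piece $P$ is at least $|P|^2$. So the probability that any choice of pieces has a cycle is at most
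$$\sum_{s\ge1}(8w_*/K_v)^s\le\frac1{4d+4}$$
for small $\epsilon_0$. Suppose from now on that there is no cycle.

If two of the tables, say $e_1$ and $e_2$, lie in the same cluster, the proof ends here. Indeed, decompose an odd set balanced at all attributes into pieces, and keep only the edges of $\Gamma$ coming from $e_1$ and $e_2$. There is at least one edge, and all degrees are even. This would give a cycle.

*Connected unions.* Now let $S_1,\dots,S_j$ be distinct. A new circuit in the merged cluster is a disjoint union of pieces. By minimality, these pieces are connected through common indices at $v$.

Take families of old circuits with total weights $w_1,\dots,w_r$. Consider the new circuits having a decomposition that contains $r$ distinct pieces, one from each family. We claim that their total new weight has mean at most
$$\sum_{s\ge0}\frac{(r+s)!}{s!}\Big(\frac8{K_v}\Big)^{r+s-1}w_*^s\prod_lw_l\le CK_v^{1-r}\prod_lw_l,\qquad r\le2m.\tag{7}$$

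To see this, choose $s$ further unordered pieces, a spanning tree on the $h=r+s$ pieces, and a pair of records for each tree edge. The required coincidences have probability at most $(8/K_v)^{h-1}$. For pieces of sizes $a_1,\dots,a_h$, the weighted Cayley formula counts the trees with their pairs of records as
$$\Big(\prod a_l\Big)\Big(\sum a_l\Big)^{h-2}\le h!\exp\Big(2\sum a_l\Big).$$
The exponential is absorbed by the change of weights between the stages. The series converges by (6), which proves (7).

*Property 1.* A new odd circuit contains an odd piece from every $S_l$. By (7), the mean total weight of such circuits is at most $C\eta K_v^{1-j}\prod_lN_{S_l}$. This is $C\eta$ times the value of (1) for the merged cluster.

*Property 2.* Let a new even circuit $A$ meet a table $e\in S_l$.

If $A$ has an odd piece from $S_l$, it has at least two. Assign $A$ to the new branch $S_l$ of the edge $e_lv$. Here (7) gives the required bound $C\eta N_{S_l}^2/K_v$.

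Otherwise all its pieces from $S_l$ are even, and one of them, $P$, belongs to some $\mathcal E_B$ with $e\in B$. If $e_l\notin B$, the branch is unchanged. Assign $A$ to it and use (7) with $r=1$.

If $e_l\in B$, the branch grows to a branch $B^+$ containing all the clusters $S_{l'}$, $l'\ne l$, and
$$Y_{B^+}=Y_B\prod_{l'\ne l}(N_{S_{l'}}/K_v)^2.$$
The piece $P$ has at least two records in $e_l$. As $\Gamma$ is a tree, $\Gamma-P$ has at least two components, each attached to $P$ by one edge. The indices in such a component carry an odd number of records from $e_l$: one from $P$, and an even number from the other pieces. By balance, they carry an odd number from every $e_{l'}$. So the component contains an odd piece from every $S_{l'}$, $l'\ne l$.

Thus $A$ contains $P$ and two odd pieces from each other cluster. Assign it to $B^+$. With $r=2j-1$, (7) gives the bound $C\eta Y_{B^+}$.

In each case, $A$ meets every table of its branch. Markov's inequality restores both properties at stage $i+1$, except with probability $1/(4d+4)$.

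If all attributes are revealed in this way, then $H$ is a tree. Its odd circuits have total weight at most $\eta N_H\le\eta<1$, so there are none. The total failure probability is less than $1/2$. $\square$

**Lemma 6.** *Suppose $N_T\le c^*(T)$ for all blocks of $H$, and $\epsilon\le\epsilon_0(G)D^{-d}$. Then, with probability at least $1/2$, no odd set of at most $D$ records is balanced at all attributes of $H$.*

*Proof:* It suffices to exclude odd circuits. Let one have $\mu_e$ records in table $e$. At each attribute $v$, split its records with equal indices into pairs from one table and *transversals*, which contain one record from each table at $v$. Let $\mu_v$ be the number of transversals. All $\mu_e$ and $\mu_v$ are odd.

Form a multigraph $\Pi$ on the records and transversals, joining each record to its partners and to the transversals containing it. It is connected by minimality. It has $\mu_x$ vertices of degree $\deg x$ over each vertex $x$ of $H$. Put
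$$\gamma_e:=\log n_e-\tfrac12\log K_e,\qquad\gamma_v:=(1-\tfrac12\deg v)\log K_v,\qquad\gamma(S):=\sum_{x\in S}\gamma_x.$$
There are at most $(mD^d)^s$ such patterns on $s\le D$ labelled records. Each has a mean number of realizations at most $(8^d\epsilon)^s\exp(\sum_x\gamma_x\mu_x)$. The lemma therefore follows from
$$\sum_{x\in H}\gamma_x\mu_x\le0.\tag{8}$$

Call a tree $P$ *pendant*, with top $x$ and parent $y$, if it is the side containing $x$ of a bridge $xy$ of $H$. For a block, $\gamma(T)=\log(N_T/\sqrt{k_1\cdots k_b})$. Hence, if $P_1,\dots,P_r$ are distinct pendant trees with parent $y$,
$$\gamma_y+\sum_l\gamma(P_l)\le0\qquad\text{whenever } r\le\deg y-2.\tag{9}$$
Indeed, if $y$ is a table, the left side is $\gamma$ of a block with $b\ge2$. If $y$ is an attribute, each $P_l$ is a block with $b=1$, so $\gamma(P_l)\le\frac12\log K_y$.

Let $P$ be pendant, and let $P_l$ be the trees left after deleting its top $x$. By (9), $\gamma(P)\le\gamma(P_l)$. Put
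$$L_P:=\sum_{x'\in P}(2-\deg x')\mu_{x'}=\mu_x-\sum_l(\mu_x-L_{P_l}).$$
Let the part of $\Pi$ over $P$ have $a$ vertices, $a'$ internal edges and $o$ outgoing edges. Each of its components has an outgoing edge, so $a-a'\le o$. Therefore
$$L_P=2a-2a'-o\le o\le\mu_y,$$
where $y$ is the parent of $P$. In particular $L_{P_l}\le\mu_x$, and induction on $P$ gives
$$\sum_{x'\in P}\gamma_{x'}\mu_{x'}\le\gamma(P)\mu_x-\sum_l\gamma(P_l)(\mu_x-L_{P_l})\le\gamma(P)L_P.$$

Call $P$ *heavy* if $\gamma(P)>0$. A heavy tree contributes at most $\gamma(P)\mu_y$ to (8), and all pendant trees inside it are heavy.

Two pendant trees are nested, are disjoint, or cover $H$. Two heavy ones cannot cover $H$. Otherwise $H$ would be a tree split into two heavy parts, whereas $\gamma(H)=\log N_H\le0$. So the maximal heavy trees are disjoint, and their parents lie outside all of them. The sum in (8) is thus at most
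$$\sum_y\mu_y\Big(\gamma_y+\sum_P\gamma(P)\Big).$$
Here $y$ runs over the vertices outside heavy trees, and $P$ over the maximal heavy trees with parent $y$.

Each bracket is nonpositive. If at least two edges at $y$ lead to no such $P$, this is (9). If exactly one does not, the bracket is $\gamma$ of a pendant tree that is not heavy. Otherwise it equals $\gamma(H)\le0$. $\square$

*Proof of Theorems 1(ii) and 2(ii):* For Theorem 1, let $H$ attain the minimum in $\Lambda$, and put $\epsilon=\epsilon_0\le1/2$. For Theorem 2, replace $\Lambda$ by $\Lambda^*$ and put $\epsilon=\epsilon_0D^{-d}$. Set
$$\beta:=\min(1-1/M,\ \epsilon/\Lambda).$$
First let $|H|\ge2$. The numbers $n_e/\Lambda$ satisfy the hypothesis on blocks in Lemma 5, respectively Lemma 6.

Identify $4K'_v$ of the values of $v$ with pairs $(i,a)\in[K'_v]\times\mathbb F_2^2$, and call the other values spare. For the edges $ev$ of $H$, choose nonzero linear forms $\alpha_{ev}$ on $\mathbb F_2^2$ with $\sum_{e\sim v}\alpha_{ev}=0$. This is possible for every degree at least two. Independently for all $v$ and $i$, draw bits $(g_{ev}(i))_{e\sim v}$ uniformly subject to having sum zero. Put
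$$\chi_{ev}(i,a):=(-1)^{\alpha_{ev}(a)+g_{ev}(i)},$$
and $\chi_{ev}:=0$ on spare values.

Fix $e_0\in H$ and a sign $\sigma$. Let $\sigma_{e_0}=\sigma$, and $\sigma_e=1$ for the other tables. Give a table $e\in H$ the density
$$1+\beta\sigma_e\prod_{v:\,ev\in H}\chi_{ev}(x_v)$$
relative to the uniform distribution, and let the tables outside $H$ be uniform. All these densities lie in $[1/M,M]$.

Expand the product defining $t$, and average over $g$. Since $H$ is connected, only two terms survive:
$$\mathrm E_\sigma t=1+\sigma\beta^{|H|}\prod_{v\in H}\frac{4K'_v}{K_v}.\tag{10}$$

A record of $e\in H$ can be generated as follows. Draw it uniformly. If none of its coordinates along $H$ is spare, declare it active with probability $\beta$. For an active record, redraw the components $a_v$ along $H$ with density $1+\sigma_e\prod\chi_{ev}$.

Let $\mathcal I$ consist of the activity marks and all data except the redrawn components. It is independent of $g$, and its law does not depend on $\sigma$. Given $\mathcal I$, and after averaging over $g$, the redrawn components have density
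$$\sum_{A\text{ balanced}}\sigma^{|A_{e_0}|}\prod_{\text{records in }A}(-1)^{\sum_v\alpha_{ev}(a_v)},$$
where $A_{e_0}$ is the part of $A$ in table $e_0$. The marginal density of a set of records is obtained by keeping only the sets $A$ contained in it.

Let $\Omega$ be the event in Lemma 5, respectively Lemma 6. It is determined by $\mathcal I$, and $P(\Omega)\ge1/2$. On $\Omega$, the conditional law of the data, respectively of any $D$ records, does not depend on $\sigma$. So $\mathrm E_+\hat t1_\Omega=\mathrm E_-\hat t1_\Omega$ for every estimator, respectively every estimator of order $D$. By (10),
$$\mathrm E_+|\hat t-t|+\mathrm E_-|\hat t-t|\ge P(\Omega)\,|\mathrm E_+t-\mathrm E_-t|\ge2^{-d}\beta^m.$$
This gives both bounds.

If $H$ is a single table $e$, then $n_e=\Lambda$. Take an attribute $v$ shared with another table $e'$. Let $\chi=(-1)^{\alpha(a_v)}$ for a nonzero form $\alpha$, with $\chi=0$ on spare values. Give $e$ and $e'$ the densities $1+\sigma\beta\chi$ and $1+(1-1/M)\chi$, and let the other tables be uniform. The two values of $t$ differ by at least $\beta(1-1/M)$. With probability at least $1-\beta n_e\ge1/2$, no record of $e$ is active, and the same argument applies. $\square$

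*Proof of the Corollary:* A block with $s$ tables has $\sum_{v\in T}(\deg v-1)=s-1$. Its term in (2) is therefore $K^{1-1/s}$ if $b=0$, and $K$ otherwise. This gives $n_{\rm opt}$ in both cases. Since $c^*\ge c$, with equality for $b=0$, it also gives $n_{\rm pol}$ for a tree. The same identity gives $n_{\rm count}$ for a tree.

If $G$ has a cycle, then $r\ge2$. Every subquery has a table of degree at most $r$, so $n_{\rm pol}\le K^{r/2}$. Conversely, take a subquery whose tables all have degree at least $r$. A block with $s$ tables has at most $2(s-1)$ edges, so $b\ge(r-2)s+2$. Its term is $K^{(s-1+b/2)/s}\ge K^{r/2}$. $\square$
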